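\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\BR}{\underline{\mathbb{L}}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kto}{\rightsquigarrow}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Classification of Information Processing Equalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
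Williamson and Cranko showed that observing an experiment through a noisy
channel is equivalent to changing the measure of information. We sharpen their
equality to a classification. For any two unconstrained measures of
information, including all $\phi$-divergences, and any label and attribute
noise on either side, we give necessary and sufficient conditions for the two
noisy measurements to agree on every experiment. No smoothness or strict
convexity is assumed. For a strictly convex $\phi$, the noisy information
determines both the channel and the part of $\phi$ that the channel reaches, up
to one scalar which represents erasure. For other measures there are further
equalities, and we find them all. We also determine, on finite attribute
spaces, when noise can be absorbed into the loss function and when it can be
absorbed into the model class.
\end{abstract}

\section{Introduction}
\begin{flushright}
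\footnotesize\textit{Can one hear the shape of a drum?} --- Mark \citet{Kac}.
\end{flushright}

A measurement of information depends on two choices: the channel through which
the experiment is observed, and the measure applied to what comes out. Can a
change in one be compensated by a change in the other?

\citet{WC} showed that it can, provided the new measure may be taken from a
large family of \emph{constrained} informations. The present paper determines
exactly when it can be done with \emph{unconstrained} informations, which are
the $\phi$-divergences and their extensions to several distributions. That is,
we find all solutions of
\begin{equation}\label{eq:problem}
  \I_D(RES)=\I_C(R'ET)\qquad\text{for every experiment }E,
\end{equation}
where the unknowns are the measures of information $\I_D,\I_C$, the label noises
$R,R'$ and the attribute noises $S,T$. The main step shows that once a term of
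variational type has been removed, the equality of integrals
\eqref{eq:problem} forces the two sides to agree separately at each value of
the posterior distribution of the channel input.

The remainder of this section recalls the known equalities and summarises what
we add. Notation is fixed in \S\ref{sec:background}, and \S\ref{sec:parts}
splits an information into two parts. The classification is proved in
\S\ref{sec:main}. In \S\ref{sec:constrained} we decide when the passage to
constrained information can be avoided, and \S\ref{sec:conclusion} concludes.
Appendix~\ref{sec:precursors} describes precursors of the results and of the
methods.

\subsection{The Known Equalities}

For an experiment $E=(E_1,\dots,E_n)$, a convex set $D\subseteq\R^n$ with
support function $\sigma_D$, and a class $\cF$ of $\R^n$-valued functions, let
\[
  \I_D(E)=\int\sigma_D\Big(\frac{\dd E}{\dd\rho}\Big)\dd\rho,
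  \qquad
  \I_\cF(E)=\sup_{f\in\cF}\sum_{i}\int f_i\,\dd E_i ,
\]
where $\rho$ is any dominating measure. The first definition is due to
\citet{Gushchin}. \citet[\S4.4, \S5.3]{WC} proved, under integrability
conditions on $\cF$, that
\begin{equation}\label{eq:WC}
  \I_D(RE)=\I_{R^\top D}(E)
  \qquad\text{and}\qquad
  \I_\cF(RES)=\I_{R^\top S\cF}(E).
\end{equation}
Taking $\cF$ to consist of the $D$-valued functions recovers $\I_D$, so
\eqref{eq:WC} expresses each side of \eqref{eq:problem} as a constrained
information of $E$. It does not say when two such informations coincide, or
when one of them is in fact unconstrained.

\citet{ILW} extended \eqref{eq:WC} to Markov corruptions in which labels and
attributes interact. In their formulae label corruptions change only the loss,
whereas attribute corruptions also change the model class. \citet{IDW} showed
that one constrained Bayes risk dominates another on all joint distributions
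precisely when two associated sets of functions are nested. That criterion is
very general, but it leaves open which losses and channels satisfy it.

\subsection{From Sufficient Conditions to a Classification}

Theorem~\ref{thm:main} and Corollary~\ref{cor:general} solve
\eqref{eq:problem} for any finite number of labels and arbitrary measurable
spaces. The answer consists of two proportionality relations between the
channels, with coefficients read from $\sigma_D$ and $\sigma_C$. The
classification and the method behind it give the following.
\begin{enumerate}
\item For a strictly convex $\phi$-divergence, the only possible trade between
attribute noise and the measure of information is to exchange erasure for
scale (Corollary~\ref{cor:factor}).
\item A \emph{single} measure of information, evaluated on all inputs,
determines every channel up to Blackwell equivalence if and only if it is
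\emph{curved} in the sense of \S\ref{sec:parts} (Corollary~\ref{cor:one}).
\item On a finite alphabet with at least three letters, $E\mapsto\I_D(ES)$ is
an unconstrained information if and only if it obeys the data processing
inequality. We list all pairs $(D,S)$ for which this happens, and the list
contains more than erasure (Theorem~\ref{thm:closure}).
\item For a strictly proper loss and finitely many attribute values, a general
Markov corruption amounts to a change of loss if and only if almost every
output either reveals the attribute or has a posterior that does not depend on
the experiment (Theorem~\ref{thm:joint}). This is a converse to the
observation of \citet{ILW}.
\end{enumerate}
Finally, \citet[\S5.4]{WC} raise the problem of describing the effect of noise
on the model class itself. Proposition~\ref{prop:model} shows that for a
strictly proper loss and the full model class, no other model class reproduces
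this effect unless the channel is equivalent to a deterministic one.

\section{Technical Background and Notation}\label{sec:background}

Throughout, $n,k\ge2$ and $[k]=\{1,\dots,k\}$. We write $e_x$ for a unit
coordinate vector, $1_k$ for the vector of ones, and $\Delta_k$ for the
probability simplex in $\R^k$. A vector or matrix is \emph{positive} if all its
entries are strictly positive. We use the convention $0\cdot\infty=0$.

A Markov kernel, or \emph{channel}, is written $S\colon X\kto Z$, and kernels
compose from left to right. An \emph{experiment} is a kernel
$E\colon[n]\kto X$. When $X=[k]$ it is a row-stochastic $n\times k$ matrix.

Let $\Df^n$ be the family of nonempty closed convex sets $D\subseteq\R^n$ whose
support function $\sigma_D(v)=\sup_{d\in D}\ip{d,v}$ is finite on positive
vectors and satisfies $\sigma_D(1_n)=0$. Then $\sigma_D$ is sublinear and lower
semicontinuous, and it is continuous on the positive vectors. The
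$\phi$-divergence $\I_\phi$ is the case $n=2$ with
$\sigma_D(v)=v_2\phi(v_1/v_2)$. Translating $D$ by a vector orthogonal to $1_n$
does not change $\I_D$.

For $S\colon[k]\kto Z$ with rows $S_x$, put $\lambda=\sum_xS_x$. The
\emph{standard measure} $m_S$ is the image of $\lambda$ under
$\dd S/\dd\lambda\colon Z\to\Delta_k$. It has mass $k$, and
$\int s\,m_S(\dd s)=1_k$. Two such kernels have the same Bayes risk in every
decision problem, and are called \emph{Blackwell equivalent}, if and only if
their standard measures agree \citep{Blackwell,Torgersen}. If
$P\colon[j]\kto[k]$ and $\psi\ge0$ is a positively homogeneous Borel function
on $\R^j_{\ge0}$, then
\begin{equation}\label{eq:standard}
  \int\psi\,\dd m_{PS}=\int\psi(Ps)\,m_S(\dd s),
\end{equation}
because both sides equal $\int\psi(\dd(PS)/\dd\rho)\,\dd\rho$ for any
dominating $\rho$.

The \emph{spread} of a nonzero vector $v\ge0$ is
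$\kappa(v)=\max_iv_i/\min_iv_i\in[1,\infty]$. Let $s\in\Delta_k$ with
$\kappa(s)>1$. For $E\colon[n]\kto[k]$ the entries of $Es$ lie in
$[\min s,\max s]$. As $E$ ranges over the positive experiments, $Es$ ranges
over the open cube $(\min s,\max s)^n$. Hence
\begin{gather}
  \kappa(Es+b1_n)<\kappa(s)\quad\text{for all }E\text{ and all }b>0,
  \label{eq:spread1}\\
  v\text{ positive and }\kappa(v)<\kappa(s)\ \Longrightarrow\
  tv=Es\ \text{ for some }t>0\text{ and some positive }E.
  \label{eq:spread2}
\end{gather}

\section{The Two Parts of $D$-information}\label{sec:parts}

\subsection{Face and Remainder}

The \emph{face} of $D\in\Df^n$ is
$F_D=\{d\in D:\ip{d,1_n}=0\}=\partial\sigma_D(1_n)$. Since $1_n$ is interior to
the domain of $\sigma_D$, the face is nonempty, convex and compact, and its
support function is the directional derivative of $\sigma_D$ at $1_n$
\citep[Theorem 23.4]{Rockafellar}. Define
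\[
  h_D=\sigma_{F_D},\qquad r_D=\sigma_D-h_D\ge0 .
\]
We call $r_D$ the \emph{remainder}. Observe that $h_D(v+b1_n)=h_D(v)$ for all
real $b$.

Let $G$ be a standard Gaussian vector in $\R^n$. The Steiner point
$\E[h_D(G)G]=\E[\nabla h_D(G)]$ belongs to $F_D$ and moves with $F_D$ under
translation. We call $D$ \emph{centred} if this point is $0$. Every $D$ has a
centred translate with the same information. If $D$ is centred then
$h_D\ge0$, and $F_D=\{0\}$ exactly when $\sigma_D$ is differentiable at $1_n$.

The \emph{threshold} of $D$ is
\[
  \theta_D=\inf\{\kappa(v): v\text{ positive},\ r_D(v)>0\}\in[1,\infty],
\]
and $D$ is \emph{curved} if $\theta_D=1$.

\begin{example}
For a centred $\phi$-divergence,
$h_D(v)=\frac12(\phi'_+(1)-\phi'_-(1))|v_1-v_2|$. The variational divergence
has threshold $\infty$, and $\phi(t)=(t-\gamma)_+$ with $\gamma>1$ has
threshold $\gamma$. For any $n$, the function $h_D$ is affine on segments
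issuing from $1_n$. So $D$ is curved whenever $\sigma_D$ is strictly convex on
$\Delta_n$ near its barycentre. This covers the Kullback--Leibler, Hellinger,
$\chi^2$ and Jensen--Shannon divergences.
\end{example}

\subsection{The Corresponding Parts of a Channel}

For $s\in\Delta_k$ let $\bar s=s-1_k/k$, and let $\mathbb S$ be the Euclidean
unit sphere of the subspace $1_k^\perp$. The \emph{direction measure} $\mu_S$
of $S\colon[k]\kto Z$ is the image of $|\bar s|\,m_S(\dd s)$ under
$s\mapsto\bar s/|\bar s|\in\mathbb S$. Its image under $u\mapsto-u$ is denoted
$\check\mu_S$.

\begin{proposition}\label{prop:split}
Suppose $D\in\Df^n$ is centred and $v\in\R^n_{\ge0}$. The function
$b\mapsto r_D(v+b1_n)$ is convex and nonincreasing on $[0,\infty)$. It tends to
$r_D(v)$ as $b\downarrow0$ and to $0$ as $b\to\infty$. Moreover, for
$E\colon[n]\kto[k]$ and $S\colon[k]\kto Z$,
\begin{equation}\label{eq:split}
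  \I_D(ES)=\int r_D(Es)\,m_S(\dd s)+\int h_D(Eu)\,\mu_S(\dd u),
\end{equation}
and $r_D(Es)=0$ whenever $\kappa(s)\le\theta_D$.
\end{proposition}
\begin{proof}
We have $r_D(v+b1_n)=\sigma_D(v+b1_n)-h_D(v)$. This is convex in $b$, and it is
nonincreasing because $\sigma_D$ is subadditive and $\sigma_D(1_n)=0$.
Monotonicity and lower semicontinuity give the limit at $0$. As $b\to\infty$,
$\sigma_D(v+b1_n)=b\,\sigma_D(1_n+v/b)$ tends to the directional derivative
$h_D(v)$.

Equation \eqref{eq:split} follows from \eqref{eq:standard} and
$h_D(Es)=h_D(E\bar s)$. If $\kappa(s)=1$ then $Es=1_n/k$ and $r_D(Es)=0$. If
$1<\kappa(s)\le\theta_D$ then $r_D(Es+b1_n)=0$ for $b>0$ by
\eqref{eq:spread1}, and we let $b\downarrow0$.
\end{proof}

\section{The Classification}\label{sec:main}

\subsection{Two Uniqueness Lemmas}

We need one lemma for each term of \eqref{eq:split}. The passage to the Laplace
transform in the first is a device from the theory of production functions
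\citep{HS}.

\begin{lemma}\label{lem:local}
Suppose $(Z,\lambda)$ is a finite measure space and $s\colon Z\to\Delta_k$ is
measurable. For $z\in Z$ let $g_z\colon[0,\infty)\to[0,\infty)$ be continuous
and convex with limit $0$ at infinity. Suppose $z\mapsto g_z(b)$ is measurable
for each $b$, and $\int g_z(0)\lambda(\dd z)<\infty$. Then the function
\[
  \Psi(\alpha)=\int g_z(\ip{\alpha,s(z)})\,\lambda(\dd z),
  \qquad\alpha\in\R^k_{\ge0},
\]
alone determines the measure $B\mapsto\int_{s^{-1}(B)}g_z(0)\,\lambda(\dd z)$
on $\Delta_k$.
\end{lemma}
\begin{proof}
Define a measure $\rho_z$ on $(0,\infty)$ by $\rho_z((b,\infty))=-g_z'(b+)$ for
$b>0$. It depends measurably on $z$, and $g_z(b)=\int(y-b)_+\,\rho_z(\dd y)$
for all $b\ge0$. In particular $y\rho_z(\dd y)$ has mass $g_z(0)$. Let $N$ be
the image of $\lambda(\dd z)\,y\rho_z(\dd y)$ under $(z,y)\mapsto s(z)/y$. It
is a finite measure on $\R^k_{\ge0}\setminus\{0\}$, and
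\[
  \Psi(\alpha)=\int(1-\ip{\alpha,\eta})_+\,N(\dd\eta).
\]
Since $\int_0^\infty(t-a)_+e^{-t}\dd t=e^{-a}$ for $a\ge0$, Tonelli's theorem
gives
\[
  \int_0^\infty te^{-t}\,\Psi(\alpha/t)\,\dd t
  =\int e^{-\ip{\alpha,\eta}}\,N(\dd\eta).
\]
A finite measure on $\R^k_{\ge0}$ is determined by its Laplace transform, so
$\Psi$ determines $N$. The measure in the statement is the image of $N$ under
$\eta\mapsto\eta/\ip{\eta,1_k}$.
\end{proof}

\begin{lemma}\label{lem:face}
Suppose $h_1,h_2\colon\R^n\to\R$ are continuous and positively homogeneous,
with $\E[h_i(G)G]=0$. Suppose $\mu_1,\mu_2$ are finite measures on $\mathbb S$
such that
\begin{equation}\label{eq:allU}
  \int h_1(Uu)\,\mu_1(\dd u)=\int h_2(Uu)\,\mu_2(\dd u)
  \quad\text{for all }U\in\R^{n\times k}.
\end{equation}
Then $h_1(v)\mu_1+h_1(-v)\check\mu_1=h_2(v)\mu_2+h_2(-v)\check\mu_2$ for every
$v\in\R^n$.
\end{lemma}
\begin{proof}
For a continuous positively homogeneous $g$, let $\tilde g(x)=\E\,g(x+G)$. This
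function is smooth. Let $p_j[g]$ be the homogeneous term of degree $j$ in its
Taylor series at $0$. The function
$\E\,g(x+\sqrt tG)=\sqrt t\,\tilde g(x/\sqrt t)$ solves the heat equation,
which at $t=1$ reads $\nabla^2\tilde g=\tilde g-\ip{x,\nabla\tilde g}$, with
$\nabla^2$ the Laplacian. Comparing Taylor terms,
\begin{equation}\label{eq:descent}
  \nabla^2p_{j+2}[g]=(1-j)\,p_j[g].
\end{equation}
The partial derivatives of $\tilde g$ at $0$ are the Gaussian inner products of
$g$ with the Hermite polynomials. Thus $p_1[g](x)=\ip{\E[g(G)G],x}$, and by
completeness of the Hermite polynomials, $g=0$ if every $p_j[g]$ vanishes.

In \eqref{eq:allU} replace $U$ by $U+\Gamma$, where $\Gamma$ has independent
standard Gaussian entries, and take expectations. Since $\Gamma u$ has the law
of $G$ for each $u\in\mathbb S$, we obtain \eqref{eq:allU} for
$\tilde h_1,\tilde h_2$. Put $U=tvw^\top$ and differentiate $j$ times at $t=0$.
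Writing $\mu q=\int q\,\dd\mu$, this gives
\begin{equation}\label{eq:moments}
  (\mu_1q)\,p_j[h_1]=(\mu_2q)\,p_j[h_2]
\end{equation}
for $q(u)=\ip{w,u}^j$. These powers span the homogeneous polynomials of degree
$j$, so \eqref{eq:moments} holds for all of them.

Now fix a homogeneous polynomial $q$ of degree $d$, and let
$g=(\mu_1q)h_1-(\mu_2q)h_2$. Applying \eqref{eq:moments} to $|u|^{2l}q(u)$
shows that $p_{d+2l}[g]=0$ for all $l\ge0$. We have $p_1[g]=0$ by hypothesis,
so \eqref{eq:descent} gives $p_j[g]=0$ for every $j$ of the same parity as $d$.
All the terms $p_j$ of the function $g(v)+(-1)^dg(-v)$ therefore vanish, and
that function is zero. Since $\check\mu_iq=(-1)^d\mu_iq$, the two measures in
the conclusion give $q$ the same integral. Polynomials are dense in
$C(\mathbb S)$, so the measures are equal.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}\label{thm:main}
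Suppose $D,C\in\Df^n$ are centred, $S\colon[k]\kto Z$ and $T\colon[k]\kto Z'$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $\I_D(ES)=\I_C(ET)$ for every $E\colon[n]\kto[k]$.
\item[(ii)] $\I_D(ES)=\I_C(ET)$ for every positive $E\colon[n]\kto[k]$.
\item[(iii)] For every positive $v\in\R^n$,
\begin{equation}\tag{A}\label{eq:A}
  r_D(v)\,m_S=r_C(v)\,m_T\quad\text{on }\{s\in\Delta_k:\kappa(s)>\kappa(v)\},
\end{equation}
and for every $v\in\R^n$,
\begin{equation}\tag{B}\label{eq:B}
  h_D(v)\,\mu_S+h_D(-v)\,\check\mu_S=h_C(v)\,\mu_T+h_C(-v)\,\check\mu_T .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f_S,f_T$ be the densities of $m_S,m_T$ with respect to $\nu=m_S+m_T$.
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} By \eqref{eq:split} and homogeneity,
\begin{equation}\label{eq:four}
  \int r_D(Vs)\,\dd m_S+\int h_D(Vu)\,\dd\mu_S
  =\int r_C(Vs)\,\dd m_T+\int h_C(Vu)\,\dd\mu_T
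\end{equation}
for every positive $n\times k$ matrix $V$ with equal row sums. All four
integrands are bounded, as $V\Delta_k$ is a compact set of positive vectors.

For $\alpha\in\R^k_{\ge0}$ we may replace $V$ by $V+1_n\alpha^\top$. This
leaves the two $h$-terms unchanged and replaces $Vs$ by
$Vs+\ip{\alpha,s}1_n$. Take $\alpha=b1_k$ and let $b\to\infty$. The two
$r$-terms tend to $0$ by Proposition~\ref{prop:split} and dominated
convergence. Hence, for every such $V$, the $h$-terms in \eqref{eq:four} are
equal, and so are the $r$-terms.

Any $U\in\R^{n\times k}$ agrees on $\mathbb S$ with
$V=U-\frac1kU1_k1_k^\top+b1_n1_k^\top$. This matrix has equal row sums and is
positive for large $b$. So the equality of the $h$-terms gives
\eqref{eq:allU}, and Lemma~\ref{lem:face} gives \eqref{eq:B}.

Next fix a positive experiment $E$. The equality of the $r$-terms at
$E+1_n\alpha^\top$ reads
\[
  \int r_D(Es+\ip{\alpha,s}1_n)\,m_S(\dd s)
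  =\int r_C(Es+\ip{\alpha,s}1_n)\,m_T(\dd s),\qquad\alpha\in\R^k_{\ge0}.
\]
By Proposition~\ref{prop:split}, Lemma~\ref{lem:local} applies to the left side
with $g_s(b)=r_D(Es+b1_n)$, and likewise to the right side. Therefore
\begin{equation}\label{eq:local}
  r_D(Es)f_S(s)=r_C(Es)f_T(s)\quad\text{for $\nu$-almost every }s.
\end{equation}
By continuity and a countable dense set of $E$, one null set serves for all
positive $E$. Now \eqref{eq:spread2} and homogeneity give \eqref{eq:A}.

\emph{(iii) implies (i).} Apply \eqref{eq:A} to rational $v$ and use
continuity. Outside one $\nu$-null set of $s$, we obtain
$r_D(v)f_S(s)=r_C(v)f_T(s)$ for all positive $v$ with $\kappa(v)<\kappa(s)$.
Let $E$ be any experiment and $b>0$. If $\kappa(s)>1$, this identity applies to
$v=Es+b1_n$ by \eqref{eq:spread1}. If $\kappa(s)=1$, both remainders vanish at
that $v$. Integrating and letting $b\downarrow0$, monotone convergence gives
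$\int r_D(Es)\,\dd m_S=\int r_C(Es)\,\dd m_T$ in $[0,\infty]$.

Similarly, write \eqref{eq:B} in terms of densities with respect to
$\mu_S+\check\mu_S+\mu_T+\check\mu_T$. Outside one null set of $u$, the
resulting identity holds for all $v$. Set $v=Eu$ and integrate. Since
$\int h(-Eu)\,\dd\check\mu=\int h(Eu)\,\dd\mu$, we obtain
$2\int h_D(Eu)\,\dd\mu_S=2\int h_C(Eu)\,\dd\mu_T$. Now (i) follows from
\eqref{eq:split}.
\end{proof}

\begin{remark}\label{rem:same}
When $C=D$, condition \eqref{eq:A} says exactly that $m_S=m_T$ on
$\{\kappa>\theta_D\}$.
\end{remark}

A \emph{probe} of a measurable space $X$ is a kernel $P\colon[k]\kto X$, for
any $k\ge2$. For $D\in\Df^m$ and $R\colon[m]\kto[n]$, the closure of
$R^\top D$ has support function $v\mapsto\sigma_D(Rv)$ and so lies in $\Df^n$.
Let $D_R$ be its centred translate.

\begin{corollary}\label{cor:general}
Suppose $S\colon X\kto Z$, $T\colon X\kto Z'$, $R\colon[m]\kto[n]$,
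$R'\colon[m']\kto[n]$, $D\in\Df^m$ and $C\in\Df^{m'}$. Then
\[
  \I_D(RES)=\I_C(R'ET)\quad\text{for all }E\colon[n]\kto X
\]
if and only if, for every probe $P$, the sets $D_R,C_{R'}$ and the channels
$PS,PT$ satisfy \eqref{eq:A} and \eqref{eq:B}. If $X=[k]$, the identity probe
suffices.
\end{corollary}
\begin{proof}
By the first equality in \eqref{eq:WC}, the two sides are $\I_{D_R}(ES)$ and
$\I_{C_{R'}}(ET)$. For necessity, apply Theorem~\ref{thm:main} to the
experiments $E'P$ with $E'\colon[n]\kto[k]$. For sufficiency, take $P=E$ and
let $E'$ be the identity. The last claim is Theorem~\ref{thm:main} itself.
\end{proof}

\subsection{Separating the Measure from the Channel}

For channels $S,T$ on $X$ and $c>0$, write $S\simeq cT$ if $m_{PS}=c\,m_{PT}$
on $\{\kappa>1\}$ for every probe $P$. The mass at the remaining point $1_k/k$
is then fixed by the total mass. So for $c\le1$ the relation says that, on
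every probe, $S$ is Blackwell equivalent to $T$ followed by erasure with
probability $1-c$. For $c>1$ the roles are reversed.

The \emph{reach} $\kappa_S$ is the supremum over probes of the
$m_{PS}$-essential supremum of $\kappa$. It exceeds $1$ unless $S$ is constant.
It is infinite when the likelihood ratios of $S$ are unbounded, as for additive
Gaussian noise.

\begin{corollary}\label{cor:factor}
Suppose $D,C\in\Df^n$ are centred, $D$ is curved, and $S,T$ are channels on $X$
with $S$ not constant. Let $O$ be the set of positive $v\in\R^n$ with
$\kappa(v)<\kappa_S$. If
\begin{equation}\label{eq:two}
  \I_D(ES)=\I_C(ET)\quad\text{for all }E\colon[n]\kto X,
\end{equation}
then there is $c>0$ such that $S\simeq cT$ and $r_C=c\,r_D$ on $O$. If moreover
$n=2$ or $\sigma_D$ is differentiable at $1_n$, then \eqref{eq:two} holds if
and only if, for some $c>0$,
\[
  S\simeq cT\qquad\text{and}\qquad\sigma_C=c\,\sigma_D\ \text{ on }O .
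\]
\end{corollary}
\begin{proof}
Assume \eqref{eq:two}. Choose a probe $P_0$ and $t>1$ with
$m_{P_0S}\{\kappa>t\}>0$. For positive $v$ with $\kappa(v)\le t$, condition
\eqref{eq:A} gives
\[
  r_D(v)\,m_{P_0S}\{\kappa>t\}=r_C(v)\,m_{P_0T}\{\kappa>t\}.
\]
Since $D$ is curved, there are such vectors $v_j$ with $r_D(v_j)>0$ and
$\kappa(v_j)\to1$. So the second mass is positive too, and
$r_C(v_j)=c\,r_D(v_j)$, where $c$ is the ratio of the two masses. For an
arbitrary probe, \eqref{eq:A} at the $v_j$ now gives $m_{PS}=c\,m_{PT}$ on
$\{\kappa>1\}$. For $v\in O$ choose a probe with
$m_{PS}\{\kappa>\kappa(v)\}>0$. Then \eqref{eq:A} gives $r_C(v)=c\,r_D(v)$.

We also have $\mu_{P_0S}=c\,\mu_{P_0T}\ne0$, so taking total masses in
\eqref{eq:B} gives
\[
  h_C(v)+h_C(-v)=c\,\big(h_D(v)+h_D(-v)\big).
\]
If $n=2$, a centred face is a segment symmetric about $0$, so $h_C$ and $h_D$
are even. If $\sigma_D$ is differentiable at $1_n$, then $h_D=0$, while
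$h_C\ge0$. In either case $h_C=c\,h_D$, and so $\sigma_C=c\,\sigma_D$ on $O$.

Conversely, suppose $S\simeq cT$ and $\sigma_C=c\,\sigma_D$ on $O$. Since $O$
is a neighbourhood of $1_n$, we have $h_C=c\,h_D$. This gives \eqref{eq:B} for
every probe, and it gives \eqref{eq:A} for $v\in O$. For positive $v\notin O$,
the set in \eqref{eq:A} is null for both measures.
\end{proof}

Taking $T$ to be the identity, we see that for curved $D$ and nonconstant $S$,
the functional $\I_D(\,\cdot\,S)$ is an unconstrained information only if $S$
is equivalent to an erasure channel. This holds on every attribute space.

For $-1/(k-1)\le\epsilon\le1$, let $B_\epsilon\colon[k]\kto[k]$ be the
symmetric channel with rows $1_k/k+\epsilon\bar e_x$. Its standard measure puts
unit mass at the point $1_k/k+\epsilon\bar e_x$ for each $x\in[k]$.

\begin{corollary}\label{cor:one}
A set $D\in\Df^n$ is curved if and only if, for all channels $S,T$ with a
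common input space, the equality $\I_D(ES)=\I_D(ET)$ for all $E$ implies
$S\simeq T$.
\end{corollary}
\begin{proof}
We may assume $D$ is centred. If it is curved, apply Remark~\ref{rem:same} to
each probe. Suppose instead that $\theta_D>1$. Let $S=B_\epsilon$, and let $T$
be $B_{2\epsilon}$ followed by erasure with probability $1/2$. For small
$\epsilon>0$ both standard measures vanish on $\{\kappa>\theta_D\}$, and
$\mu_S=\mu_T$. Thus \eqref{eq:A} and \eqref{eq:B} hold with $C=D$, although
$m_S\ne m_T$.
\end{proof}

\section{Constrained Information --- When is it Needed?}\label{sec:constrained}

\subsection{Attribute Noise as a Change of $D$}

We now find every case in which the constrained information that \eqref{eq:WC}
produces from $D$ and $S$ is itself unconstrained. For $x\in[k]$ put
\[
  u^x=\bar e_x/|\bar e_x|,\qquad
  \beta_x^\pm=\mu_S\{\pm u^x\}/|\bar e_x| .
\]

\begin{theorem}\label{thm:closure}
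Suppose $k\ge3$, $S\colon[k]\kto Z$, and $D\in\Df^n$ is centred with face $F$.
The following are equivalent.
\begin{enumerate}
\item[(a)] There is $C\in\Df^n$ with $\I_D(ES)=\I_C(E)$ for all
$E\colon[n]\kto[k]$.
\item[(b)] $\I_D(EMS)\le\I_D(ES)$ for all $E\colon[n]\kto[k]$ and
$M\colon[k]\kto[k]$.
\item[(c)] For some $a\ge0$ we have $m_S=a\sum_x\delta_{e_x}$ on
$\{\kappa>\theta_D\}$. In addition, if $F\ne\{0\}$, then $\mu_S$ is carried by
the points $\pm u^x$, and the set $\beta_x^+F+\beta_x^-(-F)$ does not depend
on $x$.
\end{enumerate}
When these hold, taking $a=0$ if $\theta_D=\infty$, we have
\begin{equation}\label{eq:new}
  \I_D(ES)=\I_{aD+(\beta_1^+-a)F+\beta_1^-(-F)}(E)\quad\text{for all }E.
\end{equation}
\end{theorem}
\begin{proof}
\emph{(c) implies (a) and \eqref{eq:new}.} Proposition~\ref{prop:split} gives
\[
  \I_D(ES)=\sum_x\big[a\,r_D(Ee_x)+\beta_1^+h_D(Ee_x)+\beta_1^-h_D(-Ee_x)\big].
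\]
Since $\beta_1^+\ge m_S\{e_1\}\ge a$, the summand is $\sigma_C(Ee_x)$ for the
set $C$ in \eqref{eq:new}, and this set lies in $\Df^n$.

\emph{(a) implies (b).} By sublinearity,
$\I_C(EM)=\sum_y\sigma_C(\sum_xM_{xy}Ee_x)\le\I_C(E)$.

\emph{(b) implies (c).} Call $P\colon[j]\kto[k]$ \emph{lossless} if its rows
have disjoint supports. Then $PQ$ is the identity for some kernel $Q$. If
$P,P'\colon[j]\kto[k]$ are both lossless, then $P'=P(QP')$, and symmetrically.
So (b) gives $\I_D(EPS)=\I_D(EP'S)$ for all $E\colon[n]\kto[j]$. By
Theorem~\ref{thm:main}, the channels $PS$ and $P'S$ satisfy \eqref{eq:A} and
\eqref{eq:B} with $C=D$. Write $P_{xy}$ for the probe with rows
$\delta_x,\delta_y$.

The first assertion of (c) is empty if $\theta_D=\infty$. Suppose then that
$\theta=\theta_D$ is finite, and define on $\R^2_{\ge0}$
\[
  \psi(w)=\frac{(\max w-\theta\min w)_+^2}{w_1+w_2},\qquad\psi(0)=0 .
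\]
This function is convex and positively homogeneous, and it vanishes where
$\kappa\le\theta$. By Remark~\ref{rem:same} and \eqref{eq:standard}, the
integral $\int\psi(Ps)\,m_S(\dd s)$ is the same for all lossless
$P\colon[2]\kto[k]$.

For distinct $x,y,y'$, the probes $P_{xy}$, $P_{xy'}$ and their average are all
lossless. So the midpoint inequality for $\psi$ is an equality almost
everywhere. That is, for $m_S$-almost every $s$, the function
$t\mapsto\psi(s_x,t)$ is affine between $s_y$ and $s_{y'}$. On each interval
where this function is positive, it equals an affine function plus
$(1+\theta)^2s_x^2/(s_x+t)$. It is therefore strictly convex there when
$s_x>0$. Hence, almost everywhere,
\[
  s_x>0\ \text{ and }\ \kappa((s_x,s_y))>\theta
  \quad\Longrightarrow\quad s_{y'}=s_y\ \text{ for all }y'\ne x .
\]
Suppose $\kappa(s)>\theta$, and take $s_x$ maximal and $s_y$ minimal. All
coordinates other than $s_x$ then equal $s_y$. If $s_y>0$, exchanging $x$ and
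$y$ shows that a third coordinate also equals $s_x$, which is impossible. So
$s=e_x$. The integral for $P_{xy}$ is now $m_S\{e_x\}+m_S\{e_y\}$. As it does
not depend on the pair and $k\ge3$, all the masses $m_S\{e_x\}$ are equal.

Now suppose $F\ne\{0\}$, so that $h_D(v)+h_D(-v)>0$ for some $v$. By
\eqref{eq:B}, the mass of $\mu_{PS}$ is the same for all lossless
$P\colon[2]\kto[k]$. If $P$ has rows $p,q$, that mass is
$2^{-1/2}\int|\ip{p-q,u}|\,\mu_S(\dd u)$. Averaging $P_{xy}$ and $P_{xy'}$ as
before shows that, for $\mu_S$-almost every $u$, no coordinate of $u$ lies
strictly between two others. So $u$ takes exactly two values. If $k\ge4$,
averaging $P_{xy}$ and $P_{x'y'}$ for four distinct letters gives
$(u_x-u_y)(u_{x'}-u_{y'})\ge0$ almost everywhere. Thus for every $k\ge3$ one of
the two values is taken only once, which means that $u=\pm u^x$ for some $x$.

Finally, let $P$ be the identity on $[k]$ and let $P'$ transpose $1$ and $x$.
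Evaluating \eqref{eq:B} on the set $\{u^1\}$ gives
$\beta_1^+h_D(v)+\beta_1^-h_D(-v)=\beta_x^+h_D(v)+\beta_x^-h_D(-v)$ for all
$v$. This is the remaining assertion.
\end{proof}

\begin{example}[Reflection]
If the reach of $B_\epsilon$ is at most $\theta_D$, then \eqref{eq:new} gives
$\I_D(EB_\epsilon)=\I_{\epsilon F}(E)$. For negative $\epsilon$ the face is
reflected. Consider the $n$-ary variational information of
\citet[Appendix A.3]{WC}, for which $\sigma_D(v)=\sum_iv_i-n\min_iv_i$ on
$\R^n_{\ge0}$ and $\theta_D=\infty$. The channel $B_{-1/(k-1)}$ reports a
uniformly chosen \emph{wrong} letter. It turns this information into the one
with
\[
  \sigma_C(v)=\frac{n\max_iv_i-\sum_iv_i}{k-1},
\]
which corresponds to $0$--$1$ loss under the uniform prior. For $n\ge3$ the two
are not proportional.
\end{example}

\begin{example}[A change in the shape of $\phi$]
Let $k=3$ and $\phi(t)=|t-1|+(t-3)_+$, which has threshold $3$. Let $S$ toss a
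fair coin, report the result, and accordingly apply either the identity or
$B_{2/5}$. The reach of $B_{2/5}$ is $3$. Hence $\I_\phi(ES)=\I_\chi(E)$ for
all $E$, where $\chi(t)=\frac7{10}|t-1|+\frac12(t-3)_+$.
\end{example}

\subsection{General Corruptions as a Change of Loss}

We turn to Bayes risks. A \emph{loss} is here a continuous map
$\ell\colon\Delta_m\to[0,\infty]^m$ that is finite at positive vectors. It is
\emph{proper} if $q\mapsto\ip{p,\ell(q)}$ is minimised at $q=p$ for every
$p\in\Delta_m$, and \emph{strictly proper} if that minimiser is unique. We write
$\BR_\ell$ for the Bayes risk of a joint distribution, and $\BR_{\ell,\cH}$ for
the infimum of the risk over a model class $\cH$. The joint distribution with
prior $\pi$ and experiment $E$ is $\pi\times E$.

For $v\in\R^m_{\ge0}$ let $L(v)=\inf_q\ip{v,\ell(q)}$, and for $v\ne0$ let
$\hat v=v/\ip{v,1_m}$. The function $L$ is finite, nonnegative, positively
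homogeneous and superadditive, and it is bounded on bounded sets. If $\ell$ is
proper then $L(v)=\ip{v,\ell(\hat v)}$. Consequently, if $\ell$ is strictly
proper,
\begin{equation}\label{eq:strict}
  L\Big(\sum_jv^j\Big)=\sum_jL(v^j)
  \quad\Longrightarrow\quad\text{the vectors }v^j\text{ lie on one ray}.
\end{equation}

Fix a positive prior $\pi\in\Delta_n$ and an arbitrary corruption
$K\colon[n]\times[k]\kto[m]\times Z$. Let $\lambda$ be the sum of the
$Z$-marginals of its rows. Let $a_{ix}(z)\in\R^m_{\ge0}$ be the
$\lambda$-density of row $(i,x)$, chosen so that
$\sum_{i,x}\ip{a_{ix}(z),1_m}=1$ for all $z$. Then
\begin{equation}\label{eq:BRK}
  \BR_\ell((\pi\times E)K)=\int L(A_zE)\,\lambda(\dd z),
  \qquad A_zE=\sum_{i,x}\pi_iE_{ix}\,a_{ix}(z).
\end{equation}
Call $z$ \emph{revealing} if there is only one $x$ for which some $a_{ix}(z)$
is nonzero. Call $z$ \emph{inert} if $A_zE$ stays on one ray as $E$ varies, so
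that the posterior at $z$ does not depend on $E$.

We allow the new loss to be very general. An \emph{attribute-dependent loss} is
a family of sets $\Lambda_x\subseteq[0,\infty]^n$, $x\in[k]$, each containing a
finite vector. The set $\Lambda_x$ lists the loss vectors of the actions
available at $x$. The Bayes risk of $\pi\times E$ is then $\sum_xL_x(Ee_x)$,
where $L_x(v)=\inf_{l\in\Lambda_x}\sum_i\pi_iv_il_i$.

\begin{theorem}\label{thm:joint}
Suppose $\ell$ is strictly proper. There is an attribute-dependent loss with
\begin{equation}\label{eq:joint}
  \BR_\ell((\pi\times E)K)=\sum_xL_x(Ee_x)\quad\text{for all }E\colon[n]\kto[k]
\end{equation}
if and only if $\lambda$-almost every $z$ is revealing or inert.
\end{theorem}
\begin{proof}
Put $w_x(z)=A_z(1_ne_x^\top)$ and $w(z)=\sum_xw_x(z)\ne0$.

\emph{Sufficiency.} At an inert $z$ we have
$L(A_zE)=L(\hat w(z))\ip{A_zE,1_m}$. So the inert outputs contribute
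$\sum_{i,x}\pi_iE_{ix}c_{ix}$ to \eqref{eq:BRK}, for finite constants
$c_{ix}\ge0$. Let $Z_x$ be the set of the other outputs that reveal $x$. Let
$\Lambda_x$ consist of the vectors with entries
\[
  l_i=c_{ix}+\int_{Z_x}\ip{a_{ix}(z),\ell(q(z))}\,\lambda(\dd z),
\]
where $q\colon Z_x\to\Delta_m$ is measurable. Minimising over $q$ pointwise
gives \eqref{eq:joint}.

\emph{Necessity.} By homogeneity,
\begin{equation}\label{eq:jointV}
  \int L(A_zV)\,\lambda(\dd z)=\sum_xL_x(Ve_x)
\end{equation}
for all $V\ge0$ with equal row sums. At $V=1_n\alpha^\top$ the right side is
linear in $\alpha$. Hence $\int L(w)\,\dd\lambda=\sum_x\int L(w_x)\,\dd\lambda$.
By superadditivity and \eqref{eq:strict}, after discarding a null set we have
$w_x(z)=s_x(z)w(z)$ for a measurable $s\colon Z\to\Delta_k$.

Fix a positive $E$ with least entry $\epsilon$, so that
$\epsilon w\le A_zE\le w$. For $b\ge0$ define
\[
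  J_z(b)=bL(w(z))-L(A_zE+bw(z)),\qquad
  J^x(b)=bL_x(1_n)-L_x(Ee_x+b1_n).
\]
These formulae define finite convex functions on $[-\epsilon,\infty)$, so they
are continuous on $[0,\infty)$. By superadditivity they are nonincreasing. By
monotonicity of $L$ and $L_x$, we have $-L(w)\le J_z\le0$ and
$-L_x(1_n)\le J^x\le0$ on $[0,\infty)$. Subtracting \eqref{eq:jointV} at
$E+1_n\alpha^\top$ from \eqref{eq:jointV} at $1_n\alpha^\top$ gives
\[
  \int J_z(\ip{\alpha,s(z)})\,\lambda(\dd z)=\sum_xJ^x(\ip{\alpha,e_x}),
  \qquad\alpha\in\R^k_{\ge0}.
\]
Let $\alpha=b1_k$ with $b\to\infty$, and subtract the limit. The same identity
then holds for $J_z-J_z(\infty)$ and $J^x-J^x(\infty)$.

Lemma~\ref{lem:local} applies to both sides. On the right it yields a measure
carried by the vertices of $\Delta_k$. Hence $J_z$ is constant on $[0,\infty)$
for almost every $z$ at which $s(z)$ is not a vertex. For such $z$, the
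equality $J_z(1)=J_z(0)$ says that $L(A_zE+w)=L(A_zE)+L(w)$. So $A_zE$ lies on
the ray of $w(z)$, by \eqref{eq:strict}. Using a countable dense set of $E$, we
conclude that almost every such $z$ is inert.

If instead $s(z)=e_x$, then $w_y(z)=\sum_i\pi_ia_{iy}(z)=0$ for all $y\ne x$.
As $\pi$ is positive, $z$ is revealing.
\end{proof}

\subsection{Attribute Noise as a Change of Model Class}

In terms of risks, \eqref{eq:WC} replaces the class $\ell\circ\cH$ by
$S(\ell\circ\cH)$, simultaneously for all priors \citep[\S5.4]{WC}. One might
hope that the result is equivalent to $\ell'\circ\cH'$ for another proper loss
and another model class. This already fails when $\cH$ contains all measurable
maps.

\begin{proposition}\label{prop:model}
Suppose $\ell$ is a strictly proper loss on $\Delta_n$ and $S\colon[k]\kto Z$.
There are a proper loss $\ell'$ and a class $\cH'$ of maps $[k]\to\Delta_n$
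with
\[
  \BR_\ell(\pi\times ES)=\BR_{\ell',\cH'}(\pi\times E)
  \quad\text{for all }\pi\text{ and }E
\]
if and only if any two rows of $S$ are either equal or mutually singular.
\end{proposition}
\begin{proof}
If the rows are as stated, observing the output is equivalent to observing
which class of equal rows contains the input. Take $\ell'=\ell$, and let $\cH'$
consist of the maps that are constant on these classes.

Conversely, by homogeneity the assumed identity says that
\[
  \Phi(W):=\int L(Ws)\,m_S(\dd s)
  =\inf_{f\in\cH'}\sum_x\ip{We_x,\ell'(f(x))}
\]
for all positive $n\times k$ matrices $W$. By continuity we may take $\cH'$
closed, so that the infimum is attained at some $f_W$. Properness gives
$\ip{d,\ell(\widehat{v+d})}\le L(v+d)-L(v)\le\ip{d,\ell(\hat v)}$. So $L$ is
continuously differentiable at positive $v$, with gradient $\ell(\hat v)$. The
linear function defined by $f_W$ majorises $\Phi$ and touches it at $W$.
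Comparing gradients,
\begin{equation}\label{eq:gradient}
  \ell'(f_W(x))=\int\ell(\widehat{Ws})\,s_x\,m_S(\dd s),
\end{equation}
where $s_x\,m_S(\dd s)$ is a probability measure.

Taking $W=p1_k^\top$ shows that $\ell(p)$ is in the range of $\ell'$ for every
positive $p\in\Delta_n$. Let $L'$ be defined from $\ell'$ as $L$ is from
$\ell$. By continuity of $\ell$ we get $L'\le L$ on $\Delta_n$. Now take any
positive $W$ and put $q=f_W(x)$. Properness and \eqref{eq:gradient} give
\[
  L(q)\ge L'(q)=\int\ip{q,\ell(\widehat{Ws})}\,s_x\,m_S(\dd s)\ge L(q).
\]
By strict properness, $\widehat{Ws}=q$ for $s_xm_S$-almost every $s$.

The maps $s\mapsto\widehat{Ws}$, for positive rational $W$, separate the points
of $\Delta_k$. So $s_xm_S$ is a point mass, say at $t^x$. Thus $S_x$ is carried
by $\{z:(\dd S/\dd\lambda)(z)=t^x\}$, where $\lambda=\sum_yS_y$, and it is a
constant multiple of $\lambda$ there. Hence $S_x=S_y$ if $t^x=t^y$, and
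otherwise the two rows are mutually singular.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The equalities \eqref{eq:WC} describe how channels act on measures of
information. We have determined when two unconstrained measures have the same
image under this action. Label noise can always be moved into the measure.
Attribute noise can be moved only through erasure, through outputs whose spread
does not exceed the threshold, and through the face. In the remaining cases the
constrained informations of \citet{WC} cannot be dispensed with.

The results have two limits. First, the channel cannot be identified if
arbitrary constrained classes are allowed on both sides. For an invertible
stochastic matrix $S$, the class $\mathcal G=S^{-1}\cF$ satisfies
$\I_{\mathcal G}(ES)=\I_\cF(E)$ for every $\cF$. Second, for corruptions in
which labels and attributes interact, Theorem~\ref{thm:joint} compares a
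corrupted problem with a clean one under a strictly proper loss. We have not
classified equalities between two such corruptions.

\appendix
\section{Precursors of the Classification}\label{sec:precursors}

Equality in the data processing inequality for a \emph{single} experiment is
classically tied to sufficiency \citep{Csiszar}, and \citet{SW} study the gap
in detail. There the measure is fixed and one experiment is a garbling of the
other, whereas in \eqref{eq:problem} the two channels need not be comparable.
\Citet{vR} proves a Blackwell theorem for constrained decision rules, which
quantifies over all losses. That erasure rescales every $\phi$-divergence is
well known, as is the rescaling of variational divergence by symmetric
channels. These channels serve as benchmarks in \citet{PW} and \citet{MP}.

Each half of Corollary~\ref{cor:factor} has relatives in which the other half
is known. \citet{NWJ} and \citet{DKR} show that a divergence is determined, up
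to affine changes, by how it ranks quantisers. \citet{Whitmeyer} identifies the
value of information in a decision problem from comparisons of known
experiments. In the other direction, when $\phi$ is a known analytic function
one can read moments of the standard measure from a Taylor expansion, in the
spirit of the equimeasurability theorem of \citet{Rudin}. We claim no novelty
for that special case. To our knowledge the joint identification, and the
classification for arbitrary $D$, are new.

The role of the face in the value of a small amount of information was
developed by \citet{DG}. Testing a divergence against lossless relabellings, as
in Theorem~\ref{thm:closure}, is familiar from axiomatic characterisations; see
\citet{Jiao}, where binary alphabets are also exceptional. The transform
$\int(t-\ip{\alpha,\eta})_+N(\dd\eta)$ in Lemma~\ref{lem:local} is the profit
function studied by \citet{HS}, and its relation to the Laplace transform is
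taken from that theory. For $n=2$, the case of Lemma~\ref{lem:face} that we use
is the injectivity of the cosine transform on even measures \citep{Schneider}.
For larger $n$ the lemma is close to the density theorem of \citet{Alesker} for
linear images of a convex body.

\end{document}
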